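\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,relsize}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\logic}{\mathsf{L}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\NK}{\mathsf{NK}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\KB}{\mathsf{KB}}
\newcommand{\KDB}{\mathsf{KDB}}
\newcommand{\KTB}{\mathsf{KTB}}
\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\mand}{\mathbin{\varowedge}}
\newcommand{\mor}{\mathbin{\varovee}}
\newcommand{\Mand}{\mathop{\mathlarger{\mathlarger{\varowedge}}}}
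\newcommand{\Mor}{\mathop{\mathlarger{\mathlarger{\varovee}}}}
\newcommand{\along}[1]{\langle #1\rangle}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\sgn}{sgn}

\title{Non-elementary lower bounds for the multiformula method of interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation via nested sequents computes with multiformulas, i.e., Boolean combinations of labeled formulas. We show that this method can produce Craig interpolants that have no equivalent of elementary size. For $\KB$, $\KDB$, and $\KTB$ we construct implications of length $O(n)$ that have interpolants of length $O(n)$ and proofs with $O(n^2)$ inferences. Yet every cut-free nested proof of them that never unfolds the same box twice on a branch yields an interpolant whose smallest equivalent is at least as large as a tower of $n-1$ twos. This covers all proofs found by saturation-based proof search. It also covers every rule-by-rule procedure that, like Maehara's, inspects only the principal formulas of initial sequents. For $\K$, $\D$, and $\T$ the same bound holds for a particular order of rule applications. We also prove it for the nested-sequent uniform interpolation algorithm for~$\D$, under a permitted order of rules, provided that simplification treats the diamonds of its base clause as an independent modality. Finally, we show that a base clause of that form does not exist for $\KB$, $\KDB$, $\KTB$, or for $\Sfive$ without a restriction on modal depth.
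\end{abstract}

\section{Introduction}

Interpolants are used to explain entailments, to extract explicit definitions, and to forget parts of a vocabulary. Each of these applications has to write an interpolant down, so the size of the output matters for any constructive proof of interpolation. This paper studies that size for the method used with nested sequents.

A \emph{Craig interpolant} of an implication $\varphi\to\psi$ in a logic $\logic$ is a formula $\theta$, built from the atoms common to $\varphi$ and $\psi$, with $\vdash_\logic\varphi\to\theta$ and $\vdash_\logic\theta\to\psi$. The \emph{uniform interpolant} $\forall p\,\psi$ is the weakest formula without $p$ that implies $\psi$. Cut-free sequent calculi provide both. Maehara's method extracts a Craig interpolant whose length is linear in the size of the proof (see~\cite{GJK26}). Pitts's method extracts uniform interpolants from a terminating proof search~\cite{Pitts,Bilkova}.

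Fitting and Kuznets~\cite{FK} extended Maehara's method to nested sequents, and Kuznets~\cite{Kuz16,Kuz18} to further formalisms. Their intermediate interpolants are \emph{multiformulas}, which speak about several components of a sequent at once. Closely related constructions are used for tense and description logics~\cite{LTGC,LK}. Van der Giessen, Jalali, and Kuznets~\cite{GJK} used multiformulas to compute uniform interpolants for $\K$, $\D$, $\T$, and $\Sfive$, and asked for adaptations to the other logics of the modal cube that have uniform interpolation. They later treated $\mathsf{K5}$~\cite{GJK23}. The symmetric logics $\KB$, $\KDB$, and $\KTB$ are further targets, since they have uniform interpolation by semantic arguments~\cite{Kurahashi}.

One advantage claimed for the proof-theoretic approach is that it is efficient compared with a search through all formulas~\cite[footnote~1]{GJK}. There is an evident threat to this claim. Each rule that removes a component needs the current multiformula in conjunctive or disjunctive normal form, and the two forms may alternate. By itself this proves little. One might simplify intermediate results, design better transformations, or choose a better proof. The known lower bounds do not decide the matter either, because they concern the smallest interpolant. They are exponential, and for $\K$ they are matched by exponential upper bounds~\cite{BCI,CKW}.

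We show that for Craig interpolation in $\KB$, $\KDB$, and $\KTB$ the three remedies fail even in combination, as long as the transformations are schematic and the proofs are regular. \emph{Schematic} means that the transformation applied at an inference depends on the rule, the labels, and the side of the split, but not on the formulas involved, except at initial sequents. \emph{Regular} means that no box is unfolded twice on a branch, which is the case in the terminating calculi. We construct implications for which every such choice gives an interpolant whose size, even up to equivalence, is a tower of height linear in the length of the implication (Theorem~\ref{thm:main}). The antecedent of each implication is itself an interpolant, so exhaustive search is faster by a non-elementary margin. For $\K$, $\D$, and $\T$ a good proof can always be chosen, but merely permuting independent inferences can turn a linear interpolant into a non-elementary one (Theorem~\ref{thm:order}).

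We obtain two lower bounds for the uniform method of~\cite{GJK} as well. First, its algorithm for $\D$ has non-elementary output under one of the rule orders that it permits. This remains true for every simplification routine that treats the diamonds introduced at saturated sequents as an independent modality (Theorem~\ref{thm:D}). Second, the method assigns a single disjunction of labeled formulas to each saturated sequent. We show that exponentially many such disjunctions are needed in the three symmetric logics, and also in $\Sfive$ if modal depth is not reduced beforehand (Theorem~\ref{thm:sat}).

The closest earlier idea is the non-elementary succinctness of first-order logic over modal logic, due to Otto~\cite{Otto} and reproved by Hella and Vilander~\cite{HV}. From that work we borrow the comparison of two trees that encode hereditarily finite sets. The new task is to make every regular proof of a short modal implication carry out such a comparison. We analyze proofs by a two-player game, in the spirit of Kraj\'{\i}\v{c}ek's approach to propositional interpolation~\cite{Krajicek}. Hetzl and Jalali~\cite{HJ} showed that Maehara's method can miss some interpolants. On our examples the multiformula method, applied to regular proofs, misses all interpolants of elementary size. We know of no earlier non-elementary lower bound for this method that holds up to logical equivalence.

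Section~\ref{sec:prelim} introduces the calculi, multiformulas, and a family of models. Section~\ref{sec:craig} contains the bounds for Craig interpolation and Sect.~\ref{sec:uniform} those for uniform interpolation. Open questions are collected in Sect.~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Formulas are built from $\bot$, $\top$, atoms $q$, and negated atoms $\ol q$ by $\land$, $\lor$, $\Box$, and $\Diamond$. The negation $\ol\varphi$ is defined by duality, and $\varphi\to\psi$ abbreviates $\ol\varphi\lor\psi$. The \emph{length} of a formula is its number of symbols, each literal counting as one. A subformula is \emph{modal} if it begins with $\Box$ or~$\Diamond$. We put $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$.

Unless stated otherwise, $\logic$ is one of $\K$, $\D$, $\T$, $\KB$, $\KDB$, and $\KTB$. An \emph{$\logic$-model} is a Kripke model whose relation is serial, reflexive, or symmetric when the name of $\logic$ contains $\mathsf D$, $\mathsf T$, or $\mathsf B$ respectively.

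\begin{definition}[Nested sequents]
A \emph{nested sequent} consists of a finite tree of \emph{labels}, with root $1$, and a finite set of labeled formulas $\sigma:\varphi$. The calculus $\NK$ has the first five rules of Fig.~\ref{fig:rules}. The calculus $\NL$ adds $\mathsf d$, $\mathsf t$, and $\mathsf b$ according to the name of $\logic$. Proofs are finite trees, and there is no cut rule.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tabular}{|lll|}\hline
rule & principal formula & added in the premise\\\hline
$\mathsf{id}$ & $\sigma:q$ and $\sigma:\ol q$, or $\sigma:\top$ & (no premise)\\
$\lor$ & $\sigma:\varphi\lor\psi$ & $\sigma:\varphi$ and $\sigma:\psi$\\
$\land$ & $\sigma:\varphi\land\psi$ & $\sigma:\varphi$ in one premise, $\sigma:\psi$ in the other\\
$\Box$ & $\sigma:\Box\varphi$ & $\tau:\varphi$ for a new child $\tau$ of $\sigma$\\
$\mathsf k$ & $\sigma:\Diamond\varphi$ & $\tau:\varphi$ for an existing child $\tau$ of $\sigma$\\
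$\mathsf d$ & $\sigma:\Diamond\varphi$ & $\tau:\varphi$ for a new child $\tau$ of $\sigma$\\
$\mathsf t$ & $\sigma:\Diamond\varphi$ & $\sigma:\varphi$\\
$\mathsf b$ & $\sigma:\Diamond\varphi$ & $\tau:\varphi$ for the parent $\tau$ of $\sigma$\\\hline
\end{tabular}
\caption{Nested rules, read from the conclusion upwards. Principal formulas are retained.}
\label{fig:rules}
\end{figure}

These are Br\"unnler's rules~\cite{Brunnler}. A non-initial sequent is \emph{saturated} if the following conditions hold.
\begin{itemize}
\item Each disjunction has both disjuncts at its label, and each conjunction has at least one conjunct there.
\item For each $\sigma:\Box\varphi$, some child of $\sigma$ contains $\varphi$.
\item Those of $\mathsf k$, $\mathsf t$, $\mathsf b$ that belong to the calculus add nothing new.
\item If $\mathsf d$ belongs to the calculus, each label containing a diamond formula has a child.
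\end{itemize}
The \emph{terminating} version of a calculus applies a rule only where the corresponding condition fails, as in~\cite{GJK}.

\begin{definition}[Multiformulas]
An \emph{interpretation} $\I$ of a tree of labels in a model $\M=(W,R,V)$ maps labels to worlds so that $\I(\sigma)R\I(\tau)$ whenever $\tau$ is a child of $\sigma$. The labeled formula $\sigma:\varphi$ is true under $\I$ if $\M,\I(\sigma)\models\varphi$. We say that $\I$ \emph{falsifies} a set of labeled formulas if all its members are false under~$\I$. \emph{Multiformulas} $\mho$ are built from labeled formulas by conjunction $\mand$ and disjunction $\mor$, which are evaluated classically. Two multiformulas are \emph{$\logic$-equivalent} if they agree under all interpretations in $\logic$-models.
\end{definition}

By distributing, merging formulas with the same label, and padding with constants, a multiformula can be written as a conjunction of disjunctions that mention each label exactly once. This form is called SCNF, and its dual is called SDNF. Let $\tau$ be a leaf with parent $\sigma$. We obtain $\forall\tau\,\mho$ from an SCNF of $\mho$ by replacing each $\tau:\delta$ with $\sigma:\Box\delta$. We obtain $\exists\tau\,\mho$ from an SDNF by replacing each $\tau:\delta$ with $\sigma:\Diamond\delta$. These are the transformations of~\cite{FK,GJK}. The notation reflects their meaning. If $\I$ interprets the tree without $\tau$, then $\forall\tau\,\mho$ is true under $\I$ iff $\mho$ is true under every extension of $\I$ to $\tau$. Likewise, $\exists\tau\,\mho$ is true iff $\mho$ is true under some extension.

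We now define the models used for the non-elementary bounds. Let $T_0=\{1,\dots,8\}$, and let $T_{k+1}$ consist of the subsets of $T_k$ that contain exactly half of its elements. Since $\binom{2r}{r}$ is even and at least $2^r$, all $|T_k|$ are even, and by induction
\begin{equation}\label{eq:growth}
|T_{k+1}|\ge 2^{|T_k|/2},\qquad |T_k|\ge 8\tow(k).
\end{equation}
Fix $n\ge1$. We use atoms $q_1,\dots,q_8$, atoms $m_z$ for $-2n\le z\le 2n$, and atoms $h_0,\dots,h_3$. For an integer $z$ we write $h_z$ for $h_{z\bmod 4}$. The atoms $m_z$ and $h_z$ are the \emph{markers of $z$}.

\begin{definition}[Comparison models]
For $s,t\in T_n$, consider the following tree, whose worlds have \emph{positions} and \emph{values}.
\begin{itemize}
\item The root has position $0$. It has a child of position $-1$ and value $s$, and a child of position $1$ and value $t$.
\item A world of odd position $z$ and value $a$ has one child for each $b\in a$. This child has position $z+\sgn z$ and value $b$.
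\item A world of even position $z$ with $0<|z|<2n$ has a single child, which has position $z+\sgn z$ and the same value.
\end{itemize}
The leaves have positions $\pm2n$ and values in $T_0$. A world satisfies the two markers of its position. A negative leaf of value $j$ also satisfies all $q_k$ with $k\ne j$. A positive leaf of value $j$ also satisfies $q_j$. No other atoms are true.

The relation of $\M(s,t)$ is the reflexive and symmetric closure of the child relation, so $\M(s,t)$ is an $\logic$-model for all six logics. The relation of $\M^{\to}(s,t)$ is the child relation together with loops at the leaves.
\end{definition}

Suppose that two players build paths from the root, adding one world in turn. The first player moves down the negative side and the second down the positive side. Let $a_i$ and $b_i$ be the values they reach at positions $-2i$ and $2i$, with $a_0=s$ and $b_0=t$. We will use three facts.
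\begin{description}
\item[(G1)] If $s=t$, the second player can always choose $b_i=a_i$.
\item[(G2)] If $s\ne t$, the first player can always choose $a_i\in a_{i-1}\setminus b_{i-1}$. Indeed, distinct members of the same $T_{k+1}$ are incomparable, and such a choice ensures $a_i\ne b_i$.
\item[(G3)] We have $a_n=b_n$ iff each $q_j$ holds in at least one of the two leaves. If $a_n\neq b_n$, then $q_{a_n}$ fails in both.
\end{description}

The next lemma is a standard cut-and-paste argument.

\begin{lemma}\label{lem:count}
Suppose that, for all $s,t\in T_n$, a formula $\theta$ is true at the root of $\M(s,t)$ iff $s=t$. Then $\theta$ has at least $\tow(n-1)$ distinct modal subformulas. The same holds with $\M^{\to}$ in place of $\M$.
\end{lemma}

\begin{proof}
Let $\theta$ have $N$ distinct modal subformulas. The \emph{record} of $s$ lists, for each subformula $\Box\chi$ or $\Diamond\chi$, the truth values of $\chi$ at the two children of the root of $\M(s,s)$. There are at most $4^N$ records.

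Suppose that $s$ and $t$ have the same record. We claim that every subformula of $\theta$ has the same truth value at the roots of $\M(s,s)$, $\M(t,t)$, and $\M(s,t)$, and that in $\M(s,t)$ it behaves as in $\M(s,s)$ on negative worlds and as in $\M(t,t)$ on positive worlds. We argue by induction, and only the modal case needs comment. A world other than the root sees only worlds on its own side and possibly the root, so the induction hypothesis suffices. The root sees its two children and possibly itself, so the induction hypothesis and the equality of records suffice.

Hence $\theta$ holds at the root of $\M(s,t)$, and so $s=t$. By~\eqref{eq:growth}, $4^N\ge|T_n|\ge2^{4\tow(n-1)}$.
\end{proof}

\section{Lower bounds for Craig interpolation}\label{sec:craig}

We first describe the multiformula method. We then show that, up to equivalence and apart from some freedom at the rule $\mathsf d$, it is the only schematic method.

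\begin{definition}[Split sequents]
A \emph{split sequent} $\Gamma;\Delta$ is a nested sequent with a \emph{left} and a \emph{right} set of labeled formulas. A rule adds formulas on the side of its principal formula. A \emph{proof of $\varphi\to\psi$} is a proof of the split sequent with $1:\ol\varphi$ on the left and $1:\psi$ on the right. A proof is \emph{regular} if no branch applies the rule $\Box$ twice to the same labeled formula on the same side.

A multiformula over the labels of $\Gamma;\Delta$ \emph{separates} $\Gamma;\Delta$ if, in $\logic$-models, it is true under every interpretation that falsifies $\Gamma$ and false under every interpretation that falsifies $\Delta$.
\end{definition}

All proofs in the terminating calculi are regular, because a box remains saturated once it has been unfolded. The method of~\cite{FK,Kuz16,Kuz18} computes a separating multiformula for each sequent of a proof according to Table~\ref{tab:craig}. The result for the end-sequent has only the label $1$, and erasing this label gives a Craig interpolant.

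\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|ll|}\hline
inference & multiformula for the conclusion\\\hline
$\mathsf{id}$ at $\sigma$, entirely on the left & $\sigma:\bot$\\
$\mathsf{id}$ at $\sigma$, entirely on the right & $\sigma:\top$\\
$\mathsf{id}$ with literals $\sigma:\ol\ell$ on the left, $\sigma:\ell$ on the right & $\sigma:\ell$\\
$\lor$, $\mathsf k$, $\mathsf t$, $\mathsf b$ & $\mho$\\
$\land$ on the left & $\mho_1\mor\mho_2$\\
$\land$ on the right & $\mho_1\mand\mho_2$\\
$\Box$ on the left, creating $\tau$ & $\exists\tau\,\mho$\\
$\Box$ on the right, creating $\tau$ & $\forall\tau\,\mho$\\
$\mathsf d$, creating $\tau$ & $\forall\tau\,\mho$ or $\exists\tau\,\mho$\\\hline
\end{tabular}
\caption{The multiformula method. Here $\mho$, $\mho_1$, and $\mho_2$ belong to the premises.}
\label{tab:craig}
\end{table}

\begin{definition}[Outcomes]
An \emph{annotation} of an $\NL$-proof assigns to each sequent a multiformula over its labels, so that every inference obeys Table~\ref{tab:craig} up to $\logic$-equivalence. For $\mathsf d$ we allow any multiformula that, in $\logic$-models, follows from $\forall\tau\,\mho$ and implies $\exists\tau\,\mho$. A formula $\theta$ is an \emph{outcome} of the proof if some annotation assigns $1:\theta$ to the end-sequent.
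\end{definition}

Outcomes are closed under $\logic$-equivalence. A lower bound for all outcomes therefore survives any simplification of the intermediate or final results.

\begin{definition}[Schematic procedures]
The \emph{scheme} of an inference consists of its rule, its tree of labels, the labels of the principal and added formulas, and the sides of the principal formulas. For $\mathsf{id}$ it also includes the principal formulas themselves. A \emph{schematic procedure} for $\NL$ assigns to each scheme an operation $F$ on multiformulas, with one argument per premise. For every inference with that scheme, $F$ must map multiformulas separating the premises to a multiformula separating the conclusion.
\end{definition}

The operations may examine their arguments in any way and need not be computable.

\begin{lemma}[Uniqueness]\label{lem:unique}
Every schematic procedure, applied to an $\NL$-proof, produces an annotation.
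\end{lemma}

\begin{proof}
For $\mathsf{id}$, consider the inference that has no formulas other than the principal ones. A multiformula separating it is equivalent to the entry in the table.

For the other rules, fix an interpretation $\I$ of the labels of the conclusion in an $\logic$-model. The \emph{diagram} $\Theta$ of some multiformulas under $\I$ contains, for each labeled formula $\sigma:\chi$ in them, whichever of $\sigma:\chi$ and $\sigma:\ol\chi$ is false under $\I$. Thus $\I$ falsifies $\Theta$, and every interpretation falsifying $\Theta$ gives these multiformulas the same truth values as $\I$ does. The \emph{left test} is the split sequent with $\Theta$ on the left and $1:\top$ on the right. The \emph{right test} has the sides exchanged. In each case below we add a principal formula to a test, so that $\I$ still falsifies the side containing $\Theta$ and the arguments of $F$ separate the premises. The value of $F$ under $\I$ must then be true for a left test and false for a right test.
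\begin{itemize}
\item For $\lor$, $\mathsf k$, $\mathsf t$, and $\mathsf b$, take the diagram of $\mho$ and the principal formula $\bot\lor\bot$ or $\Diamond\bot$. Use the left test if $\mho$ is true under $\I$, and the right test otherwise.
\item For $\land$ on the right, take the diagram of $\mho_1$ and $\mho_2$. If both are true, use the left test with $\bot\land\bot$. If $\mho_1$ is false, use the right test with $\bot\land\top$. The second premise then has $\top$ on both sides, so every multiformula separates it. The case of false $\mho_2$ is symmetric.
\item For $\Box$ on the right, suppose first that $\forall\tau\,\mho$ is true. Use the left test with the diagram of $\forall\tau\,\mho$ and the principal formula $\Box\bot$. Otherwise, some extension of $\I$ to $\tau$ makes $\mho$ false. Take the diagram of $\mho$ under this extension, and let $\chi$ be the disjunction of its formulas labeled~$\tau$. Use the right test with the rest of the diagram and the principal formula $\Box\chi$. An interpretation that falsifies the right side of the premise falsifies the whole diagram, so $\mho$ separates the premise.
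\item For $\mathsf d$, take the principal formula $\Diamond\bot$. If $\forall\tau\,\mho$ is true, use the left test with its diagram. If $\exists\tau\,\mho$ is false, use the right test with its diagram.
\end{itemize}
The cases of $\land$ and $\Box$ on the left are dual.
\end{proof}

The lemma remains true if procedures are required to work only for multiformulas in the common atoms of the two sides. Any atom $q$ can be made common to the sides of a test by adding $1:q\land\ol q$ to both.

For a word $a_1\dots a_k$ of atoms, we write
\[
\along{a_1\dots a_k}\chi=\Diamond\bigl(a_1\land\Diamond(a_2\land\dots\Diamond(a_k\land\chi)\dots)\bigr).
\]
The atoms $a_i$ are the \emph{guards} of this formula. Suppose that a path of labels contains $\ol{a_1},\dots,\ol{a_k}$. Then $\chi$ can be \emph{carried} to the end of the path with $O(k)$ inferences, provided the calculus allows diamonds to move in the required directions. At each step we apply a diamond rule and split the conjunction, and the premise with the guard is initial. We put
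\[
\lambda=m_{-1}m_{-2}\dots m_{-2n},\qquad \rho=m_1m_2\dots m_{2n}.
\]
The index $j$ always ranges over $1,\dots,8$.

\subsection{Craig interpolation for $\K$, $\D$, and $\T$}

Let $P_\rho=\Box(\ol{m_1}\lor\Box(\ol{m_2}\lor\dots\lor\Box\,\ol{m_{2n}})\dots)$, and define $P_\lambda$ in the same way from $\lambda$. Put
\[
\Phi'_n=P_\rho\lor\bigvee_j\bigl(\along\lambda\ol{q_j}\land\along\rho\ol{q_j}\bigr),
\qquad
\Psi'_n=P_\lambda\lor\bigwedge_j\bigl(\along\lambda q_j\lor\along\rho q_j\bigr).
\]

\begin{theorem}\label{thm:order}
The implication $\ol{\Phi'_n}\to\Psi'_n$ has two regular $\NK$-proofs with $O(n)$ inferences, differing only in the order in which $P_\lambda$ and $P_\rho$ are unfolded, with the following property for each of the six logics. The first has an outcome of length $O(n)$. Every outcome of the second has at least $\tow(n-1)$ distinct modal subformulas.
\end{theorem}

\begin{proof}
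Reading upwards, both proofs first unfold $P_\lambda$ into a path of labels $x_1,\dots,x_{2n}$ and $P_\rho$ into a path $y_1,\dots,y_{2n}$. They then split the conjunction on the right. On the $j$th branch they split the $j$th conjunction on the left. In one premise they carry $\ol{q_j}$ and then $q_j$ to $x_{2n}$. In the other they carry the same literals to $y_{2n}$.

Let $X$ be the $\mor$-disjunction of all $x_i:\ol{m_{-i}}$, and let $Y$ be the $\mand$-conjunction of all $y_i:m_i$. By Table~\ref{tab:craig}, the left guards along the $x_i$ contribute $X$, and the right guards along the $y_i$ contribute $Y$. The other guards contribute only neutral constants. So the sequent in which both paths have just been unfolded is annotated, up to equivalence, by
\[
\mho=X\mor\Mand_j\bigl(x_{2n}:q_j\mor(Y\mand y_{2n}:q_j)\bigr).
\]

The first proof creates all $x_i$ before all $y_i$. Its end-sequent is annotated by $\forall x_1\dots\forall x_{2n}\exists y_1\dots\exists y_{2n}\,\mho$. Once the $x_i$ are interpreted, some interpretation of the $y_i$ exists, for instance the same one. Distinguishing cases by the set of $q_j$ that fail at $x_{2n}$, we obtain the outcome
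\[
\bigwedge_{\varnothing\ne J\subseteq\{1,\dots,8\}}\Bigl(\along\lambda\bigwedge_{j\in J}\ol{q_j}\ \to\ \along\rho\bigwedge_{j\in J}q_j\Bigr),
\]
which has length $O(n)$.

The second proof alternates between the paths. Its outcomes express $\forall x_1\exists y_1\dots\forall x_{2n}\exists y_{2n}\,\mho$. We evaluate this at the root of $\M(s,t)$.

Suppose that $s=t$. The existential player follows (G1) as long as each $x_i$ is sent to position $-i$. If that ever fails, then $X$ is true, and the remaining moves are arbitrary. Otherwise $\mho$ is true by (G3).

Suppose that $s\ne t$. The universal player always sends $x_i$ to position $-i$, and follows (G2) as long as each $y_i$ is sent to position $i$. Then $X$ is false. The conjunct with $j=a_n$ is false too, either because $Y$ is false or by (G3).

Thus every outcome is true iff $s=t$, and Lemma~\ref{lem:count} applies.
\end{proof}

\begin{remark}\label{rem:good}
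In $\K$, $\D$, and $\T$ the blow-up can always be avoided by choosing the proof. Every valid implication has an ordinary cut-free sequent proof of elementary size. Such a proof can be read as a regular nested proof that, having created and filled a label, works only in that label from then on. Maehara's interpolant is then an outcome.
\end{remark}

\subsection{Craig interpolation for $\KB$, $\KDB$, and $\KTB$}

The rule $\mathsf b$ lets us force the alternation in every regular proof. The box that extends one path will become available only after a formula has traveled to the current end of the other path and back. Writing a separate formula for each round trip would take quadratic length, so a single chain of diamonds will serve all of them. The markers $m_z$ guide it on the way out, and the markers $h_z$ prevent it from turning a second time.

Let $\omega=m_{-2n+1}m_{-2n+2}\dots m_{2n}$, which spells the way from position $-2n$ to position $2n$. The final comparison is made by
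\[
\alpha=\bigvee_j\bigl(\ol{q_j}\land\along\omega\ol{q_j}\bigr),
\qquad
\beta=\bigwedge_j\bigl(q_j\lor\along\omega q_j\bigr).
\]
For $0<|z|\le2n$, labels are created by the boxes
\[
B_z=\Box\bigl(\ol{m_z}\lor\ol{h_z}\lor C_z\bigr),
\qquad
C_z=\begin{cases}
B_{z+\sgn z}&\text{if $z$ is odd,}\\
\beta&\text{if $z=-2n$,}\\
\bot&\text{otherwise.}
\end{cases}
\]
The boxes of odd index are released by the formulas
\[
E^+_{6i-2}=m_{2i-2}\land B_{2i-1},
\qquad
E^-_{6i-6}=m_{-2i+2}\land B_{-2i+1}
\qquad(1\le i\le n).
\]
All other $E^\pm_k$ are $\bot$. We identify the signs $\eps\in\{+,-\}$ with $\pm1$. Let $g^\eps_k=h_{\eps k}\lor m_{-\eps k}$ for $k\le2n$, and $g^\eps_k=h_{\eps k}$ for $k>2n$. The two chains are given by $X^\eps_{6n}=\bot$ and
\[
X^\eps_k=E^\eps_k\lor\Diamond\bigl(g^\eps_{k+1}\land X^\eps_{k+1}\bigr)\qquad(0\le k<6n).
\]
Finally,
\[
\Phi_n=\ol{m_0}\lor\ol{h_0}\lor X^+_0\lor\along\lambda\alpha,
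\qquad
\Psi_n=\ol{m_0}\lor\ol{h_0}\lor X^-_0 .
\]
The $g^\eps_k$ and the first conjuncts of the $E^\eps_k$ are also called guards. The boxes with positive index occur only in $\Phi_n$, and those with negative index only in $\Psi_n$.

\begin{theorem}\label{thm:main}
Let $\logic\in\{\KB,\KDB,\KTB\}$. The implication $\ol{\Phi_n}\to\Psi_n$ has length $O(n)$, has a regular $\NL$-proof with $O(n^2)$ inferences, and has its own antecedent as a Craig interpolant. Every outcome of every regular $\NL$-proof of it has at least $\tow(n-1)$ distinct modal subformulas.
\end{theorem}

\begin{proof}
The bound on the length is clear. Every atom of $\Phi_n$ occurs in $\Psi_n$, so the antecedent is an interpolant once the implication is proved.

On a branch of a regular proof, a label has \emph{position} $z$ if it was created by unfolding $B_z$. The root has position $0$. Labels created by $\mathsf d$ have no position. Inspection of the formulas gives two facts.
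\begin{description}
\item[(P1)] A negated marker occurs at a label only if it is a marker of the position of that label.
\item[(P2)] For even $z$, the box $B_z$ occurs only at labels of position $z-\sgn z$.
\end{description}
Let $\sigma_0$ be the root. For $z\ne0$, let $\sigma_z$ be the child of $\sigma_{z-\sgn z}$ that has position $z$, if there is one. By regularity there is at most one. We call the $\sigma_z$ the \emph{main labels}. A proof may create many other labels, since it can split a guard at an unintended place.

\medskip\noindent\emph{A short proof.}
We proceed in rounds $i=1,\dots,n$, decomposing disjunctions as they appear. Before round $i$, the labels $\sigma_z$ with $|z|\le2i-2$ exist and contain $\ol{m_z}$ and $\ol{h_z}$.

First carry the chain $X^-$ from the root to $\sigma_{2i-2}$, back to the root, and on to $\sigma_{-2i+2}$. After $k$ steps the position is $k$ on the way out and $4(i-1)-k$ afterwards. So each premise with a guard $g^-_k$ closes immediately. After $6i-6$ steps, $E^-_{6i-6}$ provides $B_{-2i+1}$, and we create $\sigma_{-2i+1}$ and $\sigma_{-2i}$.

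Next carry $X^+$ from the root to $\sigma_{-2i}$, back, and on to $\sigma_{2i-2}$. The position is now $-k$ on the way out and $k-4i$ afterwards, so the guards close again. After $6i-2$ steps we obtain $B_{2i-1}$ and create $\sigma_{2i-1}$ and $\sigma_{2i}$.

After the last round, carry $\alpha$ to $\sigma_{-2n}$, which contains $\beta$. Split $\beta$, and on the $j$th branch split the $j$th disjunct of $\alpha$. One premise is initial. In the other, carry $q_j$ and $\ol{q_j}$ to $\sigma_{2n}$. This is a regular proof with $O(n^2)$ inferences.

\medskip\noindent\emph{The game on a proof.}
Now fix any regular proof and an annotation of it with outcome $\theta$. By Lemma~\ref{lem:count}, it suffices to show that $\theta$ holds at the root of $\M(s,t)$ iff $s=t$. Suppose that this fails for some $s$ and $t$. If $s=t$ and $\theta$ is false, put $\eps=+$ and call the left side \emph{ours}. If $s\ne t$ and $\theta$ is true, put $\eps=-$ and call the right side ours.

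We climb a branch of the proof while extending an interpretation $\I$ in $\M(s,t)$. Initially $\I$ sends the root label to the root world. We keep the truth value of the current annotation constant. By Table~\ref{tab:craig}, either premise will do for a rule $\land$ on our side, and any accessible world will do for a rule $\Box$ on our side. At every other inference at least one suitable choice exists, and we take it.

The climb ends in an initial sequent. Since $\top$ does not occur in the proof, the first three rows of the table show that in this sequent
\begin{equation}\label{eq:lose}
\text{some literal $\sigma:\ell$ on our side is true under $\I$, and $\sigma:\ol\ell$ is also present.}
\end{equation}
We give a strategy for our free choices that makes~\eqref{eq:lose} impossible.

\medskip\noindent\emph{Choices at guards.}
A label $\sigma$ \emph{passes} a guard $g$ if some atom of $g$ is a marker of the position of $\sigma$ and is true at $\I(\sigma)$. When $\sigma:g\land\chi$ is split on our side, we take the premise with $\chi$ if $\sigma$ passes $g$, and the premise with $g$ otherwise.

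A \emph{walk} is a sequence of labels in which consecutive members are equal or adjacent. Each diamond rule moves a formula by at most one edge. Hence a formula that stands behind a sequence of guards appears on our side only at the end of a walk that passes these guards in turn.

Call $\sigma_z$ \emph{placed} if it exists and $\I(\sigma_y)$ has position $y$ for all $y$ between $0$ and $z$, inclusive. These worlds then form a path down the tree of $\M(s,t)$. When $\sigma_{-2i}$ is placed we write $a_i$ for the value of its world, and similarly $b_i$ for $\sigma_{2i}$. As before, $a_0=s$ and $b_0=t$. We need the following observation.
\begin{description}
\item[(W)] A walk that starts at the root and then passes the atoms of $\lambda$ in turn ends in $\sigma_{-2n}$, which is placed. The same holds for $\rho$ and $\sigma_{2n}$.
\end{description}
Indeed, each new label of the walk differs in position from the preceding main label and from the parent of that label. So it is a child, and hence the next main label. Its world has the right position because it passes the guard.

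\medskip\noindent\emph{When our boxes become available.}
The boxes on our side are the $B_z$ with $\sgn z=\eps$. We maintain the following invariant.
\begin{description}
\item[(H)] Every label whose position has sign $\eps$ is a placed main label.
\end{description}

\noindent\textbf{Claim.} Assume (H). If $B_{\eps(2i-1)}$ occurs at a label $\tau$, then $\tau=\sigma_{\eps(2i-2)}$. Moreover, $\sigma_{-2i}$ is placed if $\eps=+$, and $\sigma_{2i-2}$ is placed if $\eps=-$.

\smallskip
The box comes from $E^\eps_k$, where $k=6i-2$ if $\eps=+$ and $k=6i-6$ if $\eps=-$. So $\tau$ passes $m_{\eps(2i-2)}$. The first assertion follows from (H), or for $i=1$ from the fact that only the root has position $0$.

There is also a walk $\sigma_0=\tau_0,\tau_1,\dots,\tau_k=\tau$ in which $\tau_l$ passes $g^\eps_l$ for each $l\ge1$. Let $\eps u_l$ be the position of the world $\I(\tau_l)$. Then $u_0=0$, $u_k=2i-2$, and for $l\ge1$
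\[
|u_l-u_{l-1}|\le1,\qquad\text{and}\qquad u_l=-l\ \text{ or }\ u_l\equiv l\pmod4 .
\]
Let $r$ be the largest index with $u_r=-r$. Then $u_l=-l$ for all $l\le r$. If $r<k$, then $u_{r+1}$ is $-r$ or $-r+1$, and parity excludes $-r$. From then on, the congruences force every step to be $+1$. In all cases $u_k=k-2r$. This gives $r=2i$ if $\eps=+$ and $r=2i-2$ if $\eps=-$.

It remains to show that $\tau_l=\sigma_{-\eps l}$ for $l\le r$, which we do by induction on $l$. The label $\tau_l$ is a child of $\tau_{l-1}$, because $\tau_{l-1}$ and its parent are interpreted at other positions. If $l$ is odd, then $h_{\eps l}$ is false at position $-\eps l$. So $\tau_l$ passes the guard through $m_{-\eps l}$ and has position $-\eps l$. If $l$ is even, then $\tau_l$ has even position, whichever atom of the guard it uses. By (P2), the only box of even index at $\tau_{l-1}$ is $B_{-\eps l}$, so again $\tau_l$ has position $-\eps l$. This proves the claim.

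\medskip\noindent\emph{Choices at boxes.}
By the claim, (P2), and (H), our box $B_z$ can be unfolded only at $\sigma_{z-\eps}$. It therefore creates $\sigma_z$. We send $\sigma_z$ to a child of $\I(\sigma_{z-\eps})$ of position $z$, which preserves (H). For odd $z$ there is only one such child. For $z=2i\eps$, the box $B_{\eps(2i-1)}$ has been unfolded earlier, so the claim applies.
\begin{itemize}
\item If $\eps=+$, then $a_i$ is already defined. We choose $b_i=a_i$, as in (G1).
\item If $\eps=-$, then $b_{i-1}$ is already defined. We choose $a_i\in a_{i-1}\setminus b_{i-1}$, as in (G2). Whenever $b_i$ is defined, be it before or after this choice, it belongs to $b_{i-1}$ and so differs from $a_i$.
\end{itemize}

\medskip\noindent\emph{Choices in $\alpha$ and $\beta$.}
Whichever of $\alpha$ and $\beta$ is ours occurs only at $\sigma_{-2n}$, and only when this label is placed. For $\alpha$ this follows from (W), and for $\beta$ from (H). So $a_n$ is defined by then. A walk that passes the atoms of $\omega$ visits the root when it passes $m_0$. By (W), it ends in $\sigma_{2n}$, which is then placed.
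\begin{itemize}
\item If $\eps=+$, we choose the conjunct $\ol{q_j}$ for $j\ne a_n$, and the conjunct $\along\omega\ol{q_j}$ for $j=a_n$. The resulting literals at $\sigma_{-2n}$ are false by the definition of the model. The one that may reach $\sigma_{2n}$ is false because $b_n=a_n$.
\item If $\eps=-$, we choose the conjunct of $\beta$ with $j=a_n$. The atom $q_j$ is false at $\sigma_{-2n}$. If it reaches $\sigma_{2n}$, it is false there because $b_n\ne a_n$.
\end{itemize}

\medskip\noindent\emph{The strategy wins.}
We have now specified the choices for all conjunctions and boxes on our side. Consider a literal on our side. If it is $q_j$ or $\ol{q_j}$, we have just seen that it is false. If it is a negated marker, it lies at the root or at a label created by one of our boxes, and it is false by (P1) and (H). If it is a marker, it comes from a guard that its label did not pass. Then it is false, or else its negation is absent from that label by (P1). So~\eqref{eq:lose} fails, which is the desired contradiction.
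\end{proof}

Together with Lemma~\ref{lem:unique}, this gives the following.

\begin{corollary}
Let $\logic\in\{\KB,\KDB,\KTB\}$. Consider an algorithm that finds a proof of a valid implication in the terminating version of $\NL$, applies a schematic procedure, and returns any formula $\logic$-equivalent to the result. On some inputs of length $O(n)$, its output has at least $\tow(n-1)$ distinct subformulas.
\end{corollary}

\begin{remark}
For the procedure of Table~\ref{tab:craig}, the height of the tower is optimal up to a constant factor. Consider a proof of an implication of length $N$. For every $\sigma:\chi$ in the proof, the depth of $\sigma$ plus the modal depth of $\chi$ is at most $N$. The transformations of the table preserve the same inequality for the multiformulas. So the result has modal depth at most $N$ and at most $N$ atoms. Its usual modal normal form has length $\tow(O(N))$.
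\end{remark}

\section{Lower bounds for uniform interpolation}\label{sec:uniform}

We recall the notion introduced in~\cite{GJK}.

\begin{definition}[Nested uniform interpolants]\label{def:nuip}
A \emph{nested uniform interpolant} of a sequent $\Gamma$ with respect to $p$ is a multiformula $A$ with the following properties, where interpretations are taken in $\logic$-models.
\begin{enumerate}
\item[(i)] $A$ uses only labels and atoms of $\Gamma$, and does not contain $p$.
\item[(ii)] $A$ is false under every interpretation that falsifies $\Gamma$.
\item[(iii)] Let $\Sigma$ be a sequent without $p$ that has the same labels as $\Gamma$. If some interpretation falsifies $\Sigma$ and makes $A$ false, then some interpretation, possibly in another model, falsifies both $\Sigma$ and $\Gamma$.
\end{enumerate}
For $\Sfive$ the same definition is used for hypersequents. Their labels carry no tree structure and are interpreted in models with the universal relation.
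\end{definition}

The algorithms of~\cite{GJK} compute such a multiformula $A_p(\Gamma)$ by recursion along a proof search in the terminating calculus. They treat all formulas as right formulas in Table~\ref{tab:craig}, and use $\exists\tau$ for the rule $\mathsf d$. The order of rule applications is left open. For saturated $\Gamma$, the base clause is
\begin{equation}\label{eq:base}
A_p(\Gamma)=\Mor_{\sigma:\ell\in\Gamma,\ \ell\notin\{p,\ol p\}}\sigma:\ell\ \ \mor\ \ \Mor_\tau\ \tau:\Diamond\xi_\tau .
\end{equation}
Here $\ell$ ranges over literals, and $\tau$ over the labels that contain diamond formulas. The formula $\xi_\tau$ is the recursively computed uniform interpolant of $\bigvee\{\psi\mid\tau:\Diamond\psi\in\Gamma\}$. For $\Sfive$, the input is first reduced to modal depth one, and the base clause is again a single disjunction of labeled formulas.

\subsection{Uniform interpolation for $\D$}

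Uniform interpolants are unique up to equivalence, so the blow-up below cannot survive arbitrary simplification. To specify what it does survive, we \emph{mark} the diamonds displayed in~\eqref{eq:base}. An implementation of the algorithm \emph{respects marks} if each of its normalization and simplification steps is an equivalence in serial models when the marked diamond is interpreted by a second, arbitrary relation. The marks are erased in the final output. The normalization by distributing, merging, and padding used in~\cite{GJK} respects marks. So does any further Boolean simplification that keeps marked and unmarked formulas apart.

\begin{theorem}\label{thm:D}
There are formulas $\varphi_n$ of length $O(n)$ in eleven atoms, whose uniform interpolants in $\D$ can be written with length $O(n)$, with the following property. For some order of rule applications permitted by the algorithm of~\cite{GJK} for $\D$, every implementation that respects marks returns an output of length at least $\tow(n-1)$ on $\varphi_n$.
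\end{theorem}

\begin{proof}
Let
\[
\varphi_n=\Box\bigl(\ol{m_{-1}}\lor\Box^{2n-1}p\bigr)\ \lor\ \Box\bigl(\ol{m_1}\lor\Diamond^{2n-1}p\bigr)\ \lor\ \bigwedge_j\Diamond^{2n}q_j .
\]
Since $p$ occurs only positively, $\forall p\,\varphi_n$ is obtained by substituting $\bot$ for $p$.

Apply the rules in the following order, decomposing disjunctions as they appear. Unfold the two outer boxes, creating $x_1$ and $y_1$. For $i=2,\dots,2n$, create $x_i$ by the rule $\Box$ at $x_{i-1}$, and then $y_i$ by the rule $\mathsf d$ at $y_{i-1}$. These steps are permitted because $x_{i-1}$ and $y_{i-1}$ have no children yet. Finally, split the conjunction, and on the $j$th branch use $\mathsf k$ to move $q_j$ to $x_{2n}$ and $y_{2n}$.

The eight resulting sequents are saturated. Apart from $p$, the literals of the $j$th one are $x_1:\ol{m_{-1}}$, $y_1:\ol{m_1}$, $x_{2n}:q_j$, and $y_{2n}:q_j$.

Interpret the marked diamond by the empty relation, so that the second part of~\eqref{eq:base} is false. Let $\theta$ be obtained from the marked output by replacing each subformula that begins with a marked diamond by $\bot$, and each that begins with its dual by $\top$. Then $\theta$ is no longer than the output. In serial models it expresses
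\[
\forall x_1\forall y_1\,\forall x_2\exists y_2\dots\forall x_{2n}\exists y_{2n}\ \Mand_j\bigl(x_1:\ol{m_{-1}}\mor y_1:\ol{m_1}\mor x_{2n}:q_j\mor y_{2n}:q_j\bigr).
\]
We evaluate this at the root of $\M^{\to}(s,t)$. The conjunction is true unless $x_1$ is sent to the negative child of the root and $y_1$ to the positive child. In that remaining case, the other quantifiers describe the game of (G1)--(G3). Hence $\theta$ is true iff $s=t$, and Lemma~\ref{lem:count} applies.
\end{proof}

\begin{remark}
The order used here postpones the conjunction, whereas~\cite{GJK} suggests applying the rule $\Box$ last. The alternation can also be removed for all orders, by using $\forall\tau$ instead of $\exists\tau$ for the rule $\mathsf d$. Let $A$ be a nested uniform interpolant of the premise. If $\forall\tau\,A$ is true, then so is $\exists\tau\,A$ by seriality, which gives~(ii). If $\forall\tau\,A$ is false, then some extension to $\tau$ makes $A$ false, and (iii) for the premise gives (iii) for the conclusion. After this change only SCNFs are needed. By Lemma~\ref{lem:unique}, schematic Craig interpolation has no such freedom at the rule $\Box$.
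\end{remark}

\subsection{Uniform interpolation for $\KB$, $\KDB$, $\KTB$, and $\Sfive$}

Clause~\eqref{eq:base} has an SCNF with one conjunct. We show that it cannot be adapted to symmetric models, whatever labeled formulas are used in it. The reason is that a world outside the range of the interpretation can send a requirement back into the sequent.

\begin{theorem}\label{thm:sat}
Let $\logic\in\{\KB,\KDB,\KTB,\Sfive\}$. For each $n\ge1$ there is a saturated nested sequent (for $\Sfive$, a hypersequent) with three labels, modal depth three, and length $O(n)$, such that every nested uniform interpolant of it in SCNF has at least $2^n$ conjuncts.
\end{theorem}

\begin{proof}
Using atoms $p,e,r_1,\dots,r_n$, put
\[
\delta=\bigvee_{i=1}^n\bigl(\Diamond(p\land r_i)\land\Diamond(p\land\ol{r_i})\bigr),
\qquad
\eta=e\land\Diamond\delta .
\]
The sequent $\Gamma$ has the formulas $\Diamond\eta,\eta,e$ at the root, and the formulas $\ol p,\eta,e$ at each of two children $x$ and $y$. For $\Sfive$ these are the three components. Every label contains $\eta$ and its conjunct $e$, so $\Gamma$ is saturated.

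Consider the model with the universal relation whose worlds are $w$ and $v_S$ for $S\subseteq\{1,\dots,n\}$. The atom $e$ holds only at $w$, and $r_i$ holds at $v_S$ iff $i\in S$. Let $\I_{S,S'}$ send $1$, $x$, and $y$ to $v_\varnothing$, $v_S$, and $v_{S'}$ respectively. Let $A$ be a nested uniform interpolant of $\Gamma$. We claim that $A$ is false under $\I_{S,S'}$ iff $S=S'$.

Suppose that $S=S'$. Make $p$ true at $v_S$ only, which does not affect $A$. Then $\delta$ is false everywhere, so $\Gamma$ is falsified. By Def.~\ref{def:nuip}(ii), $A$ is false.

Suppose that $S\ne S'$, say $i\in S\setminus S'$; the other case is symmetric. Then $\I_{S,S'}$ falsifies $\Sigma=\{1:\Box\ol e,\ x:\ol{r_i},\ y:r_i\}$. If $A$ were false, (iii) would give an interpretation $\I'$ in a symmetric model that falsifies both $\Sigma$ and $\Gamma$. Then $p\land r_i$ holds at $\I'(x)$ and $p\land\ol{r_i}$ holds at $\I'(y)$, so $\delta$ holds at $\I'(1)$. Some successor of $\I'(1)$ satisfies $e$, and by symmetry it satisfies $\eta$. Thus $1:\Diamond\eta$ is true, a contradiction.

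Now let $A$ be in SCNF. For each $S$, choose a conjunct that is false under $\I_{S,S}$. A conjunct chosen for both $S$ and $S'$ is false under $\I_{S,S'}$, since each of its disjuncts depends on one label only. By the claim, this forces $S=S'$. Hence there are at least $2^n$ conjuncts.
\end{proof}

In particular, the reduction of modal depth in the treatment of $\Sfive$ in~\cite{GJK} cannot simply be omitted while the base clause remains a single disjunction.

\section{Conclusion}\label{sec:concl}

The multiformula method turns the order in which a proof creates labels into a quantifier prefix. A prefix that alternates between two paths can compare hereditarily finite sets, which modal formulas can do only at non-elementary cost. In $\K$, $\D$, and $\T$, a suitable proof search avoids such prefixes. In $\KB$, $\KDB$, and $\KTB$, an implication can force them on every regular proof. An elementary Craig interpolation algorithm based on these calculi must therefore either go beyond schematic transformations or unfold boxes that are already saturated.

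Several questions remain. Theorem~\ref{thm:main} makes no claim about irregular proofs, and we do not know how much longer they must be in general to have elementary outcomes. Its formulas use $O(n)$ atoms, and we do not know whether linear height is attainable with a fixed number of atoms. Finally, the good proofs of Remark~\ref{rem:good} may be much longer than the shortest nested proofs. It is open whether some implications with short $\NK$-proofs have non-elementary outcomes on all their proofs of polynomial size.

\end{document}
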